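\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Exactly optimal weights are unique for decomposable regularizers:
a conic $L_q$ Brunn--Minkowski inequality for $q\ge 3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior information about a structured signal is commonly exploited by splitting the signal into parts and giving each part its own weight in a convex regularizer. The weights are usually obtained by minimizing a bound on the number of Gaussian measurements, and the known uniqueness theorems concern that bound. In this paper we study the probability of exact recovery itself. We assume that the parts occupy disjoint coordinates and that the regularizer is decomposable on each part. This covers sparse, block sparse and low-rank parts that are neither zero nor full. In every dimension, and for every number of measurements at which recovery is possible but not certain, we prove that the recovery probability is quasi-concave in the squared weights and has exactly one local maximizer up to scaling. The exact statistical dimension likewise has exactly one local minimizer. The main step is a geometric inequality: for cones over compact convex sets containing the origin, all Grassmann angles are quasi-concave under $L_q$ combinations with $q\ge3/2$. For these exponents, it contains Firey's Brunn--Minkowski inequalities for intrinsic volumes and their polar versions as two opposite limits. An explicit example shows that uniqueness can fail for $\ell_1$ analysis in a redundant dictionary.
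\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing recovers a structured vector $\bm x\in\R^n$ from $m<n$ random linear measurements $\bm{Ax}$ by minimizing a convex function that favors the structure \cite{candestao,donoho}. For sparse vectors the standard program is
\begin{align}
\mathsf P_1:\qquad \min_{\bm z\in\R^n}\|\bm z\|_1\quad\mathrm{s.t.}\quad \bm{Az}=\bm{Ax}.
\end{align}
Often more is known. The signal may split into parts $\bm x_1,\dots,\bm x_L$, some of which are known to be much simpler than others. One then chooses a convex function $f_i$ and a weight $\omega_i\ge0$ for each part, and solves
\begin{align}\label{eq.program}
\mathsf P_{\bm\omega}:\qquad \min_{\bm z\in\R^n}f_{\bm\omega}(\bm z):=\sum_{i=1}^L\omega_if_i(\bm z_i)\quad\mathrm{s.t.}\quad \bm{Az}=\bm{Ax}.
\end{align}
Let $P_m(\bm\omega)$ be the probability that $\bm x$ is the only solution of $\mathsf P_{\bm\omega}$. The best weights are those that maximize $P_m$.

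The function $P_m$ is hard to handle. Even for the weighted $\ell_1$ norm, it is a sum of products of internal and external angles over exponentially many faces. It is therefore customary to replace $P_m$ by the statistical dimension of a descent cone, and then to replace the statistical dimension by an upper bound with a convex formulation. Both steps are accurate for locating the phase transition in high dimension. Neither step controls the number of local optima, because a small perturbation of a convex function can have many. This paper asks whether the original problem has a single solution.

\subsection{Related Works}
Khajehnejad et al.\ in \cite{khajehnejad} analyzed weighted $\ell_1$ minimization for the non-uniform sparse model through asymptotic exponents of Grassmann angles. Tanaka and Raymond in \cite{tanaka} optimized the weights with the replica method. Oymak et al.\ in \cite{oymak} obtained weights for two parts by minimizing an asymptotically tight upper bound on the number of measurements. Flinth in \cite{flinth} treated any number of parts, using the phase transition theory of Amelunxen et al.\ \cite{almt}.

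Daei and Haddadi in \cite{daei}, which is our starting point, took up analysis, block and gradient sparsity. Uniqueness of the optimal weights is one of their main statements. They derive it from strict convexity of their estimate for the number of measurements, so it is a statement about that estimate.

D\'iaz et al.\ in \cite{diaz} worked with the exact expected statistical dimension of the weighted $\ell_1$ norm. They gave a stochastic gradient method that searches for its local minima. When the number of nonzero entries in each part is fixed, and there is one weight per part, our results show that such a local minimum is the global one, provided that no part is zero or fully nonzero.

In Euclidean geometry, Firey proved Brunn--Minkowski inequalities for the intrinsic volumes of $L_q$ sums \cite{firey62} and for those of polar bodies \cite{firey61}. The conic counterparts of these functionals are the Grassmann angles, also called spherical quermassintegrals. Borell's theorem on convex measures \cite{borell}, applied to the Cauchy distribution, gives quasi-concavity of one of them, the solid angle, under Minkowski combinations in an affine chart. Gao et al.\ in \cite{gao} proved a spherical Urysohn inequality, and Besau and Schuster in \cite{besau} studied operations on spherical convex sets defined through such a chart. We know of no earlier inequality of the present kind for the intermediate Grassmann angles or for the statistical dimension.

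Our proof reads the Alexandrov--Fenchel inequality as a Poincar\'e inequality. This idea goes back to Hilbert and Alexandrov; see \cite{colesanti,shenfeld}. The study of $L_q$ inequalities through their second variation follows Kolesnikov and Milman \cite{kolesnikov}.

\subsection{Applications}
Our assumptions are checked in Section \ref{sec.model} for the following settings. They may be mixed within one signal.
\begin{itemize}
\item \textbf{Entrywise and block sparsity}: the coefficients in an orthonormal basis, or blocks of them, are grouped into sets with known numbers of nonzero members. Wavelet coefficients grouped by scale are a typical case.
\item \textbf{Low rank}: several matrices with known ranks are measured together.
\item \textbf{Gradient sparsity in several channels}: several piecewise constant one-dimensional signals are measured together, and the total variation of each channel has its own weight.
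\end{itemize}

\subsection{Contributions}
\begin{enumerate}
\item For cones over compact convex sets containing the origin, every Grassmann angle and the statistical dimension are quasi-concave under $L_q$ combinations with $q\ge3/2$ (Theorem \ref{thm.bm}). Corollary \ref{cor.hom} puts this in the usual homogeneous Brunn--Minkowski form.
\item If each $f_i$ is decomposable at $\bm x_i$ (Definition \ref{def.dec}), then $P_m$ is quasi-concave in $(\omega_1^2,\dots,\omega_L^2)$, and the statistical dimension of the descent cone is quasi-convex in these variables (Theorem \ref{thm.qc}). There are no error terms or asymptotic assumptions.
\item Under the same assumption, for each $m$ at which recovery is possible but not certain, the optimal weights are unique up to scaling and there is no other local optimum. This remains true for the worst case over finitely many such signals, which allows the sparsity levels to be uncertain (Theorem \ref{thm.unique}).
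\item For $\ell_1$ analysis in a redundant dictionary, there can be two different optimal weight vectors (Proposition \ref{prop.counter}).
\end{enumerate}
We do not settle the geometric inequality for $1\le q<3/2$; the application only needs one exponent below $2$. We also do not settle uniqueness for total variation with weights that vary along a single channel, which is the gradient model of \cite{daei}.

\subsection{Outline of the paper}
Section \ref{sec.model} describes the model and the method. Section \ref{sec.conic} collects the known facts that we use. Section \ref{sec.bm} proves the geometric inequality, with two computations deferred to the appendices. Sections \ref{sec.weights} and \ref{sec.redundant} treat decomposable models and redundant dictionaries. Section \ref{sec.conclusion} concludes.

\subsection{Notation}
Vectors and matrices are in boldface. The Euclidean norm is $|\cdot|$, the unit sphere of $\R^{d+1}$ is $\mathbb S^d$, and $\R_+=[0,\infty)$. The polar of a cone or convex body is marked by ${}^\circ$. A compact convex set $\K$ has support function $h_\K(\bm\theta)=\max_{\bm y\in\K}\ip{\bm y}{\bm\theta}$ and Euclidean intrinsic volumes $V_j(\K)$. A function is quasi-concave if its superlevel sets are convex. The letter $c$ denotes a positive constant that depends only on the dimensions and indices involved.

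\section{Signal Model and Methodology}\label{sec.model}
\subsection{Structured Signal Model}
\begin{defn}[Decomposable Function]\label{def.dec}
A finite convex function $f$ is \emph{decomposable at} $\bm x$ if
\begin{align}
\partial f(\bm x)=\bm a+\K,\qquad \bm a\ne\bm 0,\qquad \{\bm 0\}\subsetneq\K\subset\bm a^\perp .
\end{align}
\end{defn}
This is a variant of the notion in \cite{candesrecht}. The set $\K$ is compact and convex, and it need not be symmetric.

\begin{defn}[Non-uniform Decomposable Signal]
Fix a splitting $\R^n=\R^{n_1}\times\dots\times\R^{n_L}$ and convex functions $f_i:\R^{n_i}\to\R$. A vector $\bm x=(\bm x_1,\dots,\bm x_L)$ is a \emph{non-uniform decomposable signal} if each $f_i$ is decomposable at $\bm x_i$. We then write $\partial f_i(\bm x_i)=\bm a_i+\K_i$ and $d(\bm x)=\sum_i\dim\K_i$.
\end{defn}

The three structures listed in the introduction satisfy Definition \ref{def.dec}.
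\begin{enumerate}
\item \textbf{Entrywise and block sparsity}: let $f_i$ be the $\ell_{1,2}$ norm with blocks of length $k\ge1$, and let the fraction $\alpha_i$ of nonzero blocks of $\bm x_i$ lie in $(0,1)$. Then $\bm a_i$ consists of the normalized nonzero blocks, and $\K_i$ is a product of unit balls on the zero blocks. If $\bm x$ has $s$ nonzero blocks in total, then $d(\bm x)=n-ks$.
\item \textbf{Low rank}: let $f_i$ be the nuclear norm, and let $\bm x_i$ be a nonzero matrix that does not have full rank, with compact singular value decomposition $\bm{U\Lambda V}^T$. Then $\bm a_i=\bm{UV}^T$, and $\K_i$ consists of the matrices $\bm Z$ of operator norm at most one with $\bm U^T\bm Z=\bm 0$ and $\bm{ZV}=\bm 0$.
\item \textbf{Gradient sparsity}: let $f_i$ be the total variation on $\R^{n_i}$, and let $\bm x_i$ have at least one jump and at least one zero difference. The subgradients are the vectors $(y_l-y_{l-1})_{l=1}^{n_i}$, where $y_0=y_{n_i}=0$, $|y_l|\le1$, and $y_l=\pm1$ is prescribed at each jump. Let $\bm a_i$ come from linear interpolation of the prescribed values. It is nonzero and constant on each plateau of $\bm x_i$, whereas every element of $\K_i$ sums to zero on each plateau.
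\end{enumerate}

\subsection{Measurement Matrix}
The matrix $\bm A\in\R^{m\times n}$ has independent standard Gaussian entries, and the weights do not depend on it. We only use that its null space is a uniformly random subspace.

\subsection{Methodology}
We identify $P_m(\bm\omega)$ with a Grassmann angle of the cone over $\omega_1\K_1\times\dots\times\omega_L\K_L$, after normalizing $\sum_i\omega_i^2|\bm a_i|^2=1$. This normalization is linear in the squared weights, which is why an $L_q$ inequality with $q<2$ is sufficient.

To prove that inequality, we show that along an $L_q$ combination every critical point of a Grassmann angle is a strict local maximum. The second derivative is controlled by a Poincar\'e inequality on the boundary of the polar cone. That inequality comes from the Alexandrov--Fenchel inequality for two auxiliary bodies. They are obtained by intersecting the cone and its polar with the unit ball and projecting along the axis.

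\section{Conic Geometry}\label{sec.conic}
\subsection{Intrinsic Volumes and Grassmann Angles}
The facts in this paragraph are in \cite[Section 5]{almt} and \cite[Section 6.5]{sw}. A closed convex cone $\C\subset\R^n$ has intrinsic volumes $v_0(\C),\dots,v_n(\C)$. They form a probability distribution on $\{0,\dots,\dim\C\}$, whose mean $\delta(\C)$ is the statistical dimension. They are unchanged by isometric embeddings and continuous for Hausdorff convergence on the unit sphere. They satisfy $v_i(\C^\circ)=v_{n-i}(\C)$, and they convolve under products of cones. Define the \emph{Grassmann angles}
\begin{align}\label{eq.gamma}
\gamma_j(\C):=2\big(v_{j+1}(\C)+v_{j+3}(\C)+\cdots\big).
\end{align}
Suppose that $\C$ is not a subspace. The Crofton formula says that $\gamma_j(\C)$ is the probability that a uniformly random subspace of codimension $j$ shares a ray with $\C$. Also, the intrinsic volumes of each parity sum to $1/2$. Consequently
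\begin{align}\label{eq.dual}
\gamma_j(\C)=1-\gamma_{n-j}(\C^\circ),\qquad \delta(\C)=\tfrac12+\sum_{j\ge1}\gamma_j(\C).
\end{align}

For a compact convex set $\K\subset\R^d$ containing the origin, put
\begin{align}
\C(\K):=\{(\lambda,\lambda\bm y):\lambda\ge0,\ \bm y\in\K\}\subset\R^{d+1},\qquad U_j(\K):=\gamma_j(\C(\K)).
\end{align}
Let $1\le j\le d$. A random subspace of codimension $j$ cuts $\{1\}\times\R^d$ in a flat of codimension $j$. The law of this flat is rotation invariant, and its distance from $(1,\bm 0)$ is the ratio of independent chi variables with $j$ and $d+1-j$ degrees of freedom. Hence
\begin{align}\label{eq.cauchy}
U_j(\K)=c\,\E\int_{\K|\mathcal E}(1+|\bm y|^2)^{-(d+1)/2}\,\mathrm d\bm y,
\end{align}
where $\K|\mathcal E$ is the projection of $\K$ onto a uniformly random $j$-dimensional subspace $\mathcal E\subset\R^d$.

\begin{lem}\label{lem.mono}
Let $\bm 0\in\K\subsetneq\K'$ be compact convex sets. Then $U_j(\K)<U_j(\K')$ for $1\le j\le\dim\K'$, and both sides vanish for larger $j$. Moreover, $\delta(\C(\K))<\delta(\C(\K'))$.
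\end{lem}
\begin{proof}
Work in the span of $\K'$. Some interior point of $\K'$ lies outside $\K$, and some hyperplane through this point misses $\K$. Take a flat of codimension $j$ through the point inside that hyperplane. All nearby flats meet $\K'$ and miss $\K$, and they have positive probability. The remaining claims follow from \eqref{eq.gamma} and \eqref{eq.dual}.
\end{proof}

\subsection{Descent Cones and Optimality Condition}
Let $\mathcal D(f,\bm x)$ be the cone generated by the vectors $\bm z$ with $f(\bm x+\bm z)\le f(\bm x)$. The point $\bm x$ is the only minimizer of $f$ subject to $\bm{Az}=\bm{Ax}$ exactly when $\mathcal D(f,\bm x)\cap\mathrm{null}(\bm A)=\{\bm 0\}$. Replacing the descent cone by its closure does not change the probability of this event \cite{almt,sw}. If $f$ is finite and convex and $\bm 0\notin\partial f(\bm x)$, then the polar of the descent cone is $\mathcal N=\mathrm{cone}(\partial f(\bm x))$ \cite[Corollary 23.7.1]{rockafellar}. By \eqref{eq.dual}, for $m<n$,
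\begin{align}\label{eq.success}
\Prob(\bm x\text{ is the only minimizer})=\gamma_{n-m}(\mathcal N),\qquad \delta(\mathcal D(f,\bm x))=n-\delta(\mathcal N).
\end{align}

\subsection{Curvature and Variation Formulas}
Let $d\ge2$ and let $\mathcal D\subset\R^{d+1}$ be a convex cone such that $\Sigma=\partial\mathcal D\cap\mathbb S^d$ is a smooth hypersurface of the sphere with positive principal curvatures. Write $\bm\nu$ for its outer unit normal, $\bm W=\mathrm d\bm\nu$ for its shape operator, and $\mathrm dA$, $\nabla$, $\dv$ for its area element, gradient and divergence. Let $\sigma_r$ be the $r$th elementary symmetric function of the $d-1$ eigenvalues of $\bm W$, with $\sigma_0=1$ and $\sigma_{-1}=\sigma_d=0$. The Newton tensors are
\begin{align}\label{eq.newton}
\bm T_{-1}=\bm 0,\qquad \bm T_r=\sigma_r\bm I-\bm T_{r-1}\bm W\qquad(0\le r\le d-1).
\end{align}
They are positive semidefinite and commute with $\bm W$. The derivative of $\sigma_r$ at $\bm W$ in a direction $\bm Y$ is $\tr(\bm T_{r-1}\bm Y)$. By \cite{reilly},
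\begin{align}\label{eq.traces}
\dv\bm T_r=\bm 0,\qquad \tr\bm T_r=(d-1-r)\sigma_r,\qquad \tr(\bm T_r\bm W)=(r+1)\sigma_{r+1}.
\end{align}
Suppose that the points of $\Sigma$ move with velocity $-\varphi\bm\nu$, and let $0\le r\le d-1$. Reilly's formula \cite{reilly} is
\begin{align}\label{eq.reilly}
\frac{\partial}{\partial t}(\sigma_r\,\mathrm dA)=\Big(\dv(\bm T_{r-1}\nabla\varphi)+(d-r)\sigma_{r-1}\varphi-(r+1)\sigma_{r+1}\varphi\Big)\mathrm dA.
\end{align}
The probability that a random $r$-dimensional great sphere meets $\mathcal D$ has derivative $-c\int_\Sigma\sigma_r\varphi\,\mathrm dA$; this is the first variation formula for spherical quermassintegrals \cite{solanes}. By \eqref{eq.dual}, it reads
\begin{align}\label{eq.first}
\frac{\mathrm d}{\mathrm dt}\gamma_{r+1}(\mathcal D^\circ)=c\int_\Sigma\sigma_r\varphi\,\mathrm dA.
\end{align}

\subsection{The Alexandrov--Fenchel Inequality}
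Extend a smooth function $F$ on $\mathbb S^{d-1}$ to be homogeneous of degree one, and let $D^2F(\bm\theta)$ be its Hessian restricted to $\bm\theta^\perp$. Let $\mathsf D$ be the mixed discriminant of $d-1$ matrices, that is, the symmetric multilinear form with $\mathsf D(\bm Y,\dots,\bm Y)=\det\bm Y$. Suppose that $H,G_1,\dots,G_{d-2}$ are smooth support functions with positive definite $D^2$, and that $H>0$. Then the operator
\begin{align}\label{eq.L}
\mathcal LF:=\mathsf D(D^2F,D^2G_1,\dots,D^2G_{d-2})
\end{align}
is symmetric in $L^2(\mathbb S^{d-1})$, and every smooth $F$ satisfies
\begin{align}\label{eq.af}
\Big(\int F\,\mathcal LH\Big)^2\ge\Big(\int F\,\mathcal LF\Big)\Big(\int H\,\mathcal LH\Big).
\end{align}
For support functions $F$ this is the Alexandrov--Fenchel inequality \cite[Theorem 7.3.1]{schneider}. The general case follows by adding a large multiple of $H$ to $F$; see also \cite{shenfeld}.

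\section{A Brunn--Minkowski Inequality for Cones}\label{sec.bm}
This section answers two questions.
\begin{enumerate}
\item Can averaging the cross-sections of two cones give a cone that random subspaces hit less often than both of them?
\item How is the answer related to the Euclidean theory?
\end{enumerate}

\subsection{The Inequality}
\begin{thm}\label{thm.bm}
Let $\K_0,\K_1\subset\R^d$ be compact convex sets containing the origin, and let $q\ge3/2$. For $t\in[0,1]$, let $\K_t$ be their $L_q$ combination, the set with support function
\begin{align}
h_t=\big((1-t)h_{\K_0}^q+t\,h_{\K_1}^q\big)^{1/q}.
\end{align}
Then, for every $j\ge1$,
\begin{align}\label{eq.bmU}
U_j(\K_t)\ge\min\{U_j(\K_0),U_j(\K_1)\}.
\end{align}
Moreover,
\begin{align}\label{eq.bmdelta}
\delta(\C(\K_t))\ge\min\{\delta(\C(\K_0)),\delta(\C(\K_1))\}.
\end{align}
\end{thm}

We first fix the setting and state two lemmas. Since $U_j$ does not depend on the ambient space, we may take $d\ge\max\{2,j\}$. By approximation \cite[Section 3.4]{schneider} and continuity, it suffices to prove \eqref{eq.bmU} when $h_0$ and $h_1$ are smooth and positive on $\mathbb S^{d-1}$, with positive definite $D^2h_0$ and $D^2h_1$. Every $h_t$ then has the same properties, because the $q$-mean is smooth, convex and strictly increasing on positive pairs.

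Let $\bm e=(1,\bm 0)\in\R^{d+1}$, identify $\bm e^\perp$ with $\R^d$, and regard $h=h_t$ as a function on $\R^{d+1}$ that is constant along $\bm e$. Put
\begin{align}
\C=\C(\K_t),\qquad \mathcal D=\C^\circ=\{\bm p:\ip{\bm p}{\bm e}+h(\bm p)\le0\},\qquad\Sigma=\partial\mathcal D\cap\mathbb S^d .
\end{align}
The normal $\bm\nu$ at $\bm p\in\Sigma$ is the normalization of $\bm e+\mathrm{grad}\,h(\bm p)$, and the shape operator $\bm W$ is positive definite. Decompose the axis as
\begin{align}\label{eq.axis}
\bm e=-\zeta\bm p+u\bm\nu+\bm\xi,\qquad\bm\xi\text{ tangent to }\Sigma.
\end{align}
Here $\zeta=h(\bm p)>0$, $u=|\bm e+\mathrm{grad}\,h(\bm p)|^{-1}>0$ and $\zeta^2+u^2+|\bm\xi|^2=1$. Differentiating \eqref{eq.axis} along $\Sigma$ gives
\begin{align}\label{eq.grads}
\nabla\zeta=-\bm\xi,\qquad\nabla u=\bm{W\xi},\qquad\nabla\bm\xi=\zeta\bm I-u\bm W.
\end{align}
Set
\begin{align}
r=j-1,\qquad\bm T=\bm T_{r-1},\qquad\tau=\frac{\ip{\bm{TW\xi}}{\bm\xi}}{\sigma_r},\qquad Z=\int_\Sigma\zeta\sigma_r\,\mathrm dA.
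\end{align}
By \eqref{eq.newton}, $\bm 0\preceq\bm{TW}\preceq\sigma_r\bm I$, so $0\le\tau\le1$. In the two lemmas and in the proof of \eqref{eq.bmU}, the symbols $\E$ and $\Var$ refer to the probability measure $Z^{-1}\zeta\sigma_r\,\mathrm dA$ on $\Sigma$. Finally, for a smooth function $g$ on $\Sigma$ define
\begin{align}
\mathcal I(g):=\frac1Z\int_\Sigma u^2\zeta^2\ip{\bm T\nabla g}{\nabla g}\,\mathrm dA.
\end{align}

\begin{lem}\label{lem.variation}
Let $U(t)=U_j(\K_t)$, and let $g$ be the restriction of $\partial_t\log h_t$ to $\Sigma$. With the constant $c$ of \eqref{eq.first},
\begin{align}
\frac{U'(t)}{cZ}&=\E[ug],\label{eq.U1}\\
\frac{U''(t)}{cZ}&=-\mathcal I(g)+\E\Big[\big(ru^2-2\tau-(d-r+1)\zeta^2-(q-1)\big)ug^2\Big].\label{eq.U2}
\end{align}
\end{lem}

The only positive term in \eqref{eq.U2} is $r\E[u^3g^2]$, and its coefficient can be as large as the dimension. The next lemma has exactly the constant needed to cancel it.

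\begin{lem}\label{lem.poincare}
Let $1\le r\le d-1$. Every smooth function $\chi$ on $\Sigma$ satisfies
\begin{align}\label{eq.poincare}
r\Var(\chi)\le\frac1Z\int_\Sigma\zeta^2\ip{\bm T(u\bm I+\zeta\bm W)^{-1}\nabla\chi}{\nabla\chi}\,\mathrm dA.
\end{align}
\end{lem}

Lemmas \ref{lem.variation} and \ref{lem.poincare} are proved in Appendices \ref{app.variation} and \ref{app.poincare}.

\begin{proof}[Proof of Theorem \ref{thm.bm}]
Assume $\K_0\ne\K_1$, so that $g$ is not identically zero for any $t$. We show that $U'(t)=0$ implies $U''(t)<0$. The minimum of $U$ on $[0,1]$ is then attained at an endpoint, which is \eqref{eq.bmU}. For $r=0$ the claim is immediate from \eqref{eq.U2}. Let $r\ge1$.

\textit{Cancelling the main term.} Take $\chi=u^{3/2}g$ in \eqref{eq.poincare}. By \eqref{eq.grads},
\[
\nabla\chi=u^{3/2}\nabla g+\tfrac32u^{1/2}g\,\bm{W\xi}.
\]
In a principal direction with curvature $\kappa>0$, the Cauchy--Schwarz inequality gives
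\[
\frac{(a+b)^2}{u+\zeta\kappa}\le\frac{a^2}{u}+\frac{b^2}{\zeta\kappa}.
\]
We apply this with $a$ and $b$ the components of the two terms of $\nabla\chi$. Since $\bm T$ is diagonal and nonnegative in the principal directions, we obtain
\begin{align}\label{eq.key}
r\Var(u^{3/2}g)\le\mathcal I(g)+\tfrac94\E[\tau ug^2].
\end{align}
This holds for every smooth $g$. Inserting it into \eqref{eq.U2} and using $\tau\le1$,
\begin{align}\label{eq.reduced}
\frac{U''(t)}{cZ}\le r\big(\E[u^{3/2}g]\big)^2-\big(q-\tfrac54\big)\E[ug^2]-(d-r+1)\E[\zeta^2ug^2].
\end{align}

\textit{Concentration of $u$.} Inequality \eqref{eq.key} for the constant function $1$ gives $r\Var(u^{3/2})\le\frac94\E u$. Let $\tilde u$ be an independent copy of $u$. Then
\[
(u^{3/2}-\tilde u^{3/2})^2=(\sqrt u-\sqrt{\tilde u})^2\,(u+\sqrt{u\tilde u}+\tilde u)^2\ge9u\tilde u\,(\sqrt u-\sqrt{\tilde u})^2.
\]
With $\lambda=\E[u^{3/2}]/\E u$, it follows that
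\begin{align}\label{eq.conc}
\E\big[u(\sqrt u-\lambda)^2\big]=\frac{\E\big[u\tilde u(\sqrt u-\sqrt{\tilde u})^2\big]}{2\E u}\le\frac{\Var(u^{3/2})}{9\E u}\le\frac1{4r}.
\end{align}

\textit{Critical points.} If $U'(t)=0$, then $\E[ug]=0$ by \eqref{eq.U1}. By Cauchy--Schwarz and \eqref{eq.conc},
\[
r\big(\E[u^{3/2}g]\big)^2=r\big(\E[u(\sqrt u-\lambda)g]\big)^2\le\tfrac14\E[ug^2].
\]
Now \eqref{eq.reduced} yields
\[
\frac{U''(t)}{cZ}\le-\big(q-\tfrac32\big)\E[ug^2]-(d-r+1)\E[\zeta^2ug^2]<0.
\]
This proves \eqref{eq.bmU}.

\textit{The statistical dimension.} A sum of quasi-concave functions need not be quasi-concave, so \eqref{eq.bmdelta} does not follow from \eqref{eq.dual}. We append a large orthant instead. Let $J\ge1$ be an integer and $\mathcal Q=[0,R]^{2J+1}$. By the triangle inequality for the $q$-mean, the $L_q$ combination of $\K_0\times\mathcal Q$ and $\K_1\times\mathcal Q$ lies in $\K_t\times\mathcal Q$. As $R\to\infty$, the cone $\C(\K\times\mathcal Q)$ converges to $\C(\K)\times\R_+^{2J+1}$. Thus \eqref{eq.bmU} and monotonicity give
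\begin{align}\label{eq.phi}
\Phi_J(\K_t)\ge\min\{\Phi_J(\K_0),\Phi_J(\K_1)\},\qquad\Phi_J(\K):=\gamma_{J+1}\big(\C(\K)\times\R_+^{2J+1}\big).
\end{align}
Let $Y$ be a random variable with $\Prob(Y=i)=v_i(\C(\K))$. Let $B$ be a sum of $2J$ fair $\{0,1\}$-valued variables and let $\beta$ be one more, all independent. A half-line has intrinsic volumes $(\frac12,\frac12)$. Therefore, averaging over $\beta$,
\begin{align*}
\Phi_J(\K)&=2\,\Prob\big(Y+B+\beta-J-1\in\{1,3,5,\dots\}\big)=\Prob(Y+B>J)\\
&=\Prob(B>J)+\sum_{i=0}^d\Prob(Y>i)\,\Prob(B=J-i).
\end{align*}
For fixed $i$, the ratio $\Prob(B=J-i)/\Prob(B=J)$ tends to one as $J\to\infty$. Hence
\[
\frac{\Phi_J(\K)-\Prob(B>J)}{\Prob(B=J)}\longrightarrow\sum_{i=0}^d\Prob(Y>i)=\delta(\C(\K)),
\]
and \eqref{eq.bmdelta} follows from \eqref{eq.phi}.
\end{proof}

\subsection{Homogeneous Form}
Fix $1\le j\le d$ and $\eta\in(0,1)$. If $\K$ contains the origin in its interior, then \eqref{eq.cauchy} shows that there is exactly one number $\rho(\K)>0$ with $U_j(\K/\rho(\K))=\eta$. Write $\K_0+_q\K_1$ for the body with support function $(h_{\K_0}^q+h_{\K_1}^q)^{1/q}$.

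\begin{cor}\label{cor.hom}
If $q\ge3/2$ and the convex bodies $\K_0,\K_1\subset\R^d$ contain the origin in their interiors, then
\begin{align}\label{eq.hom}
\rho(\K_0+_q\K_1)^q\ge\rho(\K_0)^q+\rho(\K_1)^q.
\end{align}
\end{cor}
\begin{proof}
Let $\bar\rho^{\,q}$ be the right side. The body $(\K_0+_q\K_1)/\bar\rho$ is the $L_q$ combination of $\K_0/\rho(\K_0)$ and $\K_1/\rho(\K_1)$ with $t=\rho(\K_1)^q/\bar\rho^{\,q}$. By \eqref{eq.bmU}, its value of $U_j$ is at least $\eta$.
\end{proof}

By \eqref{eq.cauchy} and Kubota's formula,
\begin{align}\label{eq.small}
\varepsilon^{-j}U_j(\varepsilon\K)\longrightarrow cV_j(\K)\qquad(\varepsilon\to0),
\end{align}
uniformly over sets $\K$ in a fixed ball. So as $\eta\to0$, the number $\rho(\K)$ becomes proportional to $V_j(\K)^{1/j}$, and \eqref{eq.hom} becomes the inequality of \cite{firey62}. By \eqref{eq.dual}, we also have $1-U_j(\K/\rho)=U_{j'}(\rho\K^\circ)$ with $j'=d+1-j$. So as $\eta\to1$, the number $\rho(\K)$ becomes proportional to $V_{j'}(\K^\circ)^{-1/j'}$, and \eqref{eq.hom} becomes the $L_q$ form of the polar inequality of \cite{firey61}. The two limiting inequalities are known for all $q\ge1$.

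\section{Decomposable Models}\label{sec.weights}
For a non-uniform decomposable signal $\bm x$, we now answer the following questions.
\begin{enumerate}
\item Which weights achieve a given recovery probability with a given number of measurements?
\item Are the best weights unique, and are there other local optima?
\end{enumerate}
Throughout, $\bm\omega\in\R_+^L\setminus\{\bm 0\}$ and $\Delta(\bm\omega):=\delta(\mathcal D(f_{\bm\omega},\bm x))$. Both $P_m$ and $\Delta$ are unchanged when $\bm\omega$ is multiplied by a positive number.

\subsection{Probability of Successful Recovery}
\begin{lem}\label{lem.reduce}
Scale the weights so that $\sum_i\omega_i^2|\bm a_i|^2=1$, and put $\K_{\bm\omega}=\omega_1\K_1\times\dots\times\omega_L\K_L$. For $m<n$,
\begin{align}
P_m(\bm\omega)=U_{n-m}(\K_{\bm\omega}),\qquad\Delta(\bm\omega)=n-\delta(\C(\K_{\bm\omega})).
\end{align}
In particular, $P_m$ and $\Delta$ are continuous. If $m<n-d(\bm x)$, then $P_m$ vanishes identically. If $m\ge n-d(\bm x)$, then $P_m(\bm\omega)>0$ whenever all weights are positive.
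\end{lem}
\begin{proof}
We have $\partial f_{\bm\omega}(\bm x)=\bm a+\K_{\bm\omega}$, where $\bm a=(\omega_i\bm a_i)_{i=1}^L$ is a unit vector orthogonal to $\K_{\bm\omega}$. The cone generated by this set is therefore isometric to $\C(\K_{\bm\omega})$. Apply \eqref{eq.success} and Lemma \ref{lem.mono}.
\end{proof}

For $m\ge n$ recovery is certain, so the range of interest is $n-d(\bm x)\le m<n$.

\begin{thm}\label{thm.qc}
Let $\bm x$ be a non-uniform decomposable signal and let $m<n$. Let $\bm\omega'$ and $\bm\omega''$ be weight vectors that are not proportional, let $0<t<1$, and define $\bm\omega$ by
\begin{align}\label{eq.mean}
\omega_i^2=(1-t)(\omega_i')^2+t(\omega_i'')^2,\qquad i=1,\dots,L.
\end{align}
Then
\begin{align}\label{eq.qc}
P_m(\bm\omega)\ge\min\{P_m(\bm\omega'),P_m(\bm\omega'')\},
\end{align}
and the inequality is strict if its right side is positive. Moreover,
\begin{align}\label{eq.qcdelta}
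\Delta(\bm\omega)<\max\{\Delta(\bm\omega'),\Delta(\bm\omega'')\}.
\end{align}
\end{thm}
\begin{proof}
Rescale the three vectors as in Lemma \ref{lem.reduce}. The normalization is linear in the squared weights, so \eqref{eq.mean} still holds with a new $t\in(0,1)$. Take $q=3/2$ and put
\[
\tilde\omega_i=\big((1-t)(\omega_i')^q+t(\omega_i'')^q\big)^{1/q}.
\]
The support function of $\K_{\bm\omega}$ is $\sum_i\omega_ih_{\K_i}(\bm\theta_i)$, and each $h_{\K_i}$ is nonnegative. By the triangle inequality for the $q$-mean, the $L_q$ combination of $\K_{\bm\omega'}$ and $\K_{\bm\omega''}$ lies in $\K_{\tilde{\bm\omega}}$. Theorem \ref{thm.bm} and Lemma \ref{lem.reduce} give
\[
U_{n-m}(\K_{\tilde{\bm\omega}})\ge\min\{P_m(\bm\omega'),P_m(\bm\omega'')\},\qquad
n-\delta(\C(\K_{\tilde{\bm\omega}}))\le\max\{\Delta(\bm\omega'),\Delta(\bm\omega'')\}.
\]
Since $q<2$, we have $\tilde\omega_i\le\omega_i$, with strict inequality whenever $\omega_i'\ne\omega_i''$. There is at least one such index, and $\K_i\ne\{\bm 0\}$. Hence $\K_{\tilde{\bm\omega}}\subsetneq\K_{\bm\omega}$, and Lemma \ref{lem.mono} gives \eqref{eq.qc} and \eqref{eq.qcdelta}. If the right side of \eqref{eq.qc} is positive, then $\dim\K_{\bm\omega}\ge n-m$, so the same lemma gives strictness.
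\end{proof}

Thus, for every number of measurements and every target probability, the squared weight vectors that meet the target form a convex cone once the origin is added.

\subsection{Optimal Weights}
We now display the dependence on the signal, so that several signals can be treated at once.

\begin{thm}\label{thm.unique}
Let $\mathcal X$ be a nonempty finite set of non-uniform decomposable signals for the same functions $f_1,\dots,f_L$. Consider weights in $\mathcal W=\{\bm\omega\in\R_+^L:|\bm\omega|=1\}$.
\begin{enumerate}
\item If $n-d(\bm x)\le m<n$ for all $\bm x\in\mathcal X$, then $\min_{\bm x\in\mathcal X}P_m(\bm\omega;\bm x)$ has exactly one local maximizer on $\mathcal W$, and it is the global maximizer.
\item The function $\max_{\bm x\in\mathcal X}\Delta(\bm\omega;\bm x)$ has exactly one local minimizer on $\mathcal W$, and it is the global minimizer.
\end{enumerate}
\end{thm}
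\begin{proof}
Let $F$ be the function in the first claim. It is continuous on the compact set $\mathcal W$, so it has a global maximizer $\bm\omega''$. Suppose that $\bm\omega'\ne\bm\omega''$ is a local maximizer. By Lemma \ref{lem.reduce}, $F$ is positive on a dense subset of $\mathcal W$, so $F(\bm\omega')>0$. The vectors $\bm\omega$ in \eqref{eq.mean} lie in $\mathcal W$ and tend to $\bm\omega'$ as $t\to0$. For each $\bm x\in\mathcal X$, Theorem \ref{thm.qc} gives
\[
P_m(\bm\omega;\bm x)>\min\{P_m(\bm\omega';\bm x),P_m(\bm\omega'';\bm x)\}\ge F(\bm\omega').
\]
Thus $F(\bm\omega)>F(\bm\omega')$, a contradiction. The second claim follows in the same way from \eqref{eq.qcdelta}.
\end{proof}

\begin{cor}
Consider the non-uniform block sparse model of \cite{daei}, with block length $k\ge1$, with $s$ nonzero blocks, and with all $\alpha_i\in(0,1)$. For each $m$ with $ks\le m<n$, there is exactly one weight vector, up to scaling, that maximizes the recovery probability of weighted $\ell_{1,2}$ minimization. It is the same for all signals of the model, and there is no other local maximizer.
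\end{cor}
\begin{proof}
The number $|\bm a_i|$, and the set $\K_i$ up to isometry, depend only on $k$ and on the numbers of zero and nonzero blocks in part $i$. By Lemma \ref{lem.reduce}, all signals of the model have the same function $P_m$. Apply Theorem \ref{thm.unique} to one of them.
\end{proof}

\begin{rem}
The weights of \cite{flinth,daei} do not depend on $m$, but the exactly optimal weights can. Take $k=1$, and let part $i$ have $b_i$ zero entries and $Rs_i$ nonzero entries, where $b_i,s_i\ge1$ are fixed and $R\to\infty$. Fix $j=n-m$ and normalize $\sum_is_i\omega_i^2=1$. Lemma \ref{lem.reduce} and \eqref{eq.small} give $R^{j/2}P_m(\bm\omega)\to cV_j(\K_{\bm\omega})$ uniformly in $\bm\omega$. For $j=1$ the limit is proportional to $\sum_ib_i\omega_i$, so the optimal weights tend to a multiple of $(b_i/s_i)_i$. For $j=\sum_ib_i$ it is proportional to $\prod_i\omega_i^{b_i}$, so they tend to a multiple of $(\sqrt{b_i/s_i})_i$.
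\end{rem}

\section{Entrywise Sparsity in a Redundant Dictionary}\label{sec.redundant}
In the analysis model of \cite{daei}, the rows of a dictionary $\bm\Omega$ are partitioned into sets $\mathcal P_1,\dots,\mathcal P_L$, and one minimizes $f_{\bm\omega}(\bm z)=\sum_i\omega_i\|(\bm{\Omega z})_{\mathcal P_i}\|_1$. For an orthogonal matrix $\bm\Omega$, rotation invariance reduces this to Section \ref{sec.weights}. We ask whether uniqueness survives when $\bm\Omega$ is redundant.

\begin{prop}\label{prop.counter}
Let $m=2$, $\mathcal P_1=\{1,2\}$, $\mathcal P_2=\{3,4\}$ and
\[
\bm x=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
\bm\Omega=\begin{bmatrix}1&2&2\\0&1&0\\1&2&-2\\0&1&0\end{bmatrix}.
\]
Normalize $\omega_1+\omega_2=1$. The recovery probability has exactly two maximizers, given by $\omega_1-\omega_2=\pm1/\sqrt2$. These are also the minimizers of the statistical dimension of the descent cone. Equal weights give a strict local minimum of the recovery probability.
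\end{prop}
\begin{proof}
Put $y=2(\omega_1-\omega_2)\in[-2,2]$ and $a=\sqrt{1+y^2}$. The subdifferential at $\bm x$ is the segment from $(1,1,y)$ to $(1,3,y)$. It generates a planar cone with angle
\[
\vartheta=\arctan\frac3a-\arctan\frac1a=\arctan\frac{2a}{a^2+3}.
\]
This cone has $v_1=1/2$ and $v_2=\vartheta/(2\pi)$. By \eqref{eq.success}, the recovery probability is $\vartheta/\pi$ and the descent cone has statistical dimension $5/2-\vartheta/\pi$. The angle increases strictly for $1\le a\le\sqrt3$ and decreases strictly afterwards. Finally, $a=\sqrt3$ means $y=\pm\sqrt2$, and $a=1$ means $y=0$.
\end{proof}

Half of the analysis coefficients are nonzero in each part of this example. The rule of \cite{daei}, which depends only on these fractions, therefore selects equal weights.

\section{Conclusion}\label{sec.conclusion}
For Gaussian measurements and decomposable regularizers on disjoint parts, maximizing the exact recovery probability is a quasi-concave problem in the squared weights. Whenever recovery is possible but not certain, it has a single local optimum up to scaling. The reason is an $L_q$ Brunn--Minkowski inequality, valid for $q\ge3/2$, for all Grassmann angles of cones over compact convex sets containing the origin. In redundant dictionaries uniqueness can fail.

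Two questions remain open. The first is whether Theorem \ref{thm.bm} holds with $q=1$. It does for $j=1$, by \eqref{eq.U2}, and for $j=d$, by \cite{borell}. The second is whether the exactly optimal weights are unique for total variation with weights that vary along one channel.

\appendices
\section{Proof of Lemma \ref{lem.variation}}\label{app.variation}
\begin{proof}
Parametrize the hypersurfaces $\Sigma$ so that their points move in the normal direction, $\dot{\bm p}=-\varphi\bm\nu$. Let $\psi=(\partial_th)(\bm p)=\zeta g$. The gradient of $\ip{\cdot}{\bm e}+h$ at $\bm p$ is $\bm\nu/u$. Differentiating the equation of $\Sigma$ therefore gives $\varphi=u\psi$. By \eqref{eq.first},
\begin{align}\label{eq.A1}
U'=c\int_\Sigma\sigma_r\varphi\,\mathrm dA,
\end{align}
which is \eqref{eq.U1}.

\textit{Derivative of the speed.} The normal stays orthogonal to $\bm p$ and to $\Sigma$, so $\dot{\bm\nu}=\varphi\bm p+\nabla\varphi$. Hence
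\[
\dot u=\ip{\dot{\bm\nu}}{\bm e}=-\zeta\varphi+\ip{\bm\xi}{\nabla\varphi}.
\]
The function $\partial_th$ is homogeneous of degree one and constant along $\bm e$. By \eqref{eq.axis}, its derivative in the direction $\bm\nu$ equals $(\zeta\psi-\ip{\bm\xi}{\nabla\psi})/u$. Also $\partial_t^2h=-(q-1)hg^2$, because $h^q$ is affine in $t$. Thus
\[
\dot\psi=-(q-1)\zeta g^2-\zeta\psi^2+\psi\ip{\bm\xi}{\nabla\psi}.
\]
Combining the last two displays,
\begin{align}\label{eq.phidot}
\dot\varphi=-(q-1)u\zeta g^2-2\zeta u\psi^2+\ip{\bm\xi}{\nabla(u\psi^2)}.
\end{align}

\textit{First integration by parts.} Differentiate \eqref{eq.A1} using \eqref{eq.reilly}:
\begin{align}\label{eq.A2}
\frac{U''}c=\int_\Sigma\Big(-\ip{\bm T\nabla\varphi}{\nabla\varphi}+(d-r)\sigma_{r-1}\varphi^2-(r+1)\sigma_{r+1}\varphi^2+\sigma_r\dot\varphi\Big)\mathrm dA.
\end{align}
By \eqref{eq.newton} and \eqref{eq.grads}, $\sigma_r\bm\xi=\bm T_r\bm\xi+\bm T\nabla u$. By \eqref{eq.traces} and \eqref{eq.grads},
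\begin{align}\label{eq.div}
\dv(\bm T_r\bm\xi)=(d-1-r)\sigma_r\zeta-(r+1)\sigma_{r+1}u.
\end{align}
It follows that
\[
\int_\Sigma\sigma_r\ip{\bm\xi}{\nabla(u\psi^2)}\,\mathrm dA=\int_\Sigma\Big((r+1)\sigma_{r+1}\varphi^2-(d-1-r)\sigma_r\zeta u\psi^2+\ip{\bm T\nabla u}{\nabla(u\psi^2)}\Big)\mathrm dA.
\]
Expanding $\varphi=u\psi$ also shows that
\[
\ip{\bm T\nabla u}{\nabla(u\psi^2)}-\ip{\bm T\nabla\varphi}{\nabla\varphi}=-u^2\ip{\bm T\nabla\psi}{\nabla\psi}.
\]
Insert \eqref{eq.phidot} and these two identities into \eqref{eq.A2}. The terms with $\sigma_{r+1}$ cancel, leaving
\begin{align}\label{eq.A3}
\frac{U''}c=\int_\Sigma\Big(-u^2\ip{\bm T\nabla\psi}{\nabla\psi}+(d-r)\sigma_{r-1}u^2\psi^2-(d-r+1)\sigma_r\zeta u\psi^2-(q-1)\sigma_r\zeta ug^2\Big)\mathrm dA.
\end{align}
For $r=0$ this is \eqref{eq.U2}.

\textit{Second integration by parts.} Let $r\ge1$. Since $\psi=\zeta g$ and $\nabla\zeta=-\bm\xi$,
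\[
\ip{\bm T\nabla\psi}{\nabla\psi}=\zeta^2\ip{\bm T\nabla g}{\nabla g}-\ip{\bm{T\xi}}{\nabla(\zeta g^2)}.
\]
Formula \eqref{eq.div} with $r-1$ in place of $r$, together with $\nabla u=\bm{W\xi}$, gives
\[
\dv(u^2\bm{T\xi})=(d-r)\sigma_{r-1}\zeta u^2-r\sigma_ru^3+2\tau\sigma_ru.
\]
Therefore
\[
\int_\Sigma u^2\ip{\bm T\nabla\psi}{\nabla\psi}\,\mathrm dA=Z\,\mathcal I(g)+\int_\Sigma\Big((d-r)\sigma_{r-1}u^2\psi^2-(ru^2-2\tau)\sigma_r\zeta ug^2\Big)\mathrm dA.
\]
Substituting into \eqref{eq.A3} cancels the terms with $\sigma_{r-1}$ and gives \eqref{eq.U2}.
\end{proof}

\section{Proof of Lemma \ref{lem.poincare}}\label{app.poincare}
\begin{proof}
Let $\bm Q$ be the orthogonal projection onto $\bm e^\perp=\R^d$, and let $\mathcal B$ be the unit ball of $\R^{d+1}$. Consider the convex bodies
\[
\mathcal M_1=\bm Q(\mathcal D\cap\mathcal B),\qquad\mathcal M_2=\bm Q(\C\cap\mathcal B),
\]
with support functions $H_1$ and $H_2$. Write $\bm S=u\bm I+\zeta\bm W$, a positive definite operator on the tangent spaces of $\Sigma$.

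\textit{A common normal.} For $\bm p\in\Sigma$ put $\bm y=u\bm p+\zeta\bm\nu$. By \eqref{eq.axis}, $\bm y\in\bm e^\perp$.

Conversely, a nonzero vector of $\bm e^\perp$ lies in neither $\C$ nor $\mathcal D$. Its Moreau decomposition therefore has the form $a\bm p+b\bm\nu$, with $a,b>0$ and a unique $\bm p\in\Sigma$. Orthogonality to $\bm e$ forces $(a,b)$ to be proportional to $(u,\zeta)$. So $\bm p\mapsto\bm\theta=\bm y/|\bm y|$ is a bijection from $\Sigma$ to $\mathbb S^{d-1}$. For tangent vectors $\bm v,\bm w$ of $\Sigma$,
\begin{align}\label{eq.dy}
\ip{\bm y}{\bm{Qw}}=0,\qquad\ip{\mathrm d\bm y(\bm v)}{\bm{Qw}}=\ip{\mathrm d\bm y(\bm v)}{\bm w}=\ip{\bm{Sv}}{\bm w}.
\end{align}
Thus $\mathrm d\bm y$ is injective modulo $\bm y$, and the bijection is a diffeomorphism. We use it to regard $\chi$ as a function on $\mathbb S^{d-1}$.

The projections of $\bm y$ onto $\mathcal D$ and $\C$ are $u\bm p$ and $\zeta\bm\nu$. Hence
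\begin{align}\label{eq.support}
H_1(\bm y)=u,\qquad\mathrm{grad}\,H_1(\bm y)=\bm{Qp},\qquad H_2(\bm y)=\zeta,\qquad\mathrm{grad}\,H_2(\bm y)=\bm{Q\nu}.
\end{align}
In particular, $H_1$ and $H_2$ are smooth and positive on $\mathbb S^{d-1}$.

From now on, restrict $\bm Q$ to the tangent space of $\Sigma$ at $\bm p$. It maps this space onto $\bm\theta^\perp\subset\R^d$, with Jacobian $\sqrt{1-|\bm\xi|^2}=|\bm y|$. Let $\bm R_i=D^2H_i(\bm\theta)$. Differentiating the gradients in \eqref{eq.support} gives $\bm R_1\,\mathrm d\bm\theta=\bm Q$ and $\bm R_2\,\mathrm d\bm\theta=\bm{QW}$. So both $\bm R_i$ are invertible, hence positive definite, and
\begin{align}\label{eq.R}
\bm R_2\bm R_1^{-1}=\bm{QWQ}^{-1},\qquad(\det\bm R_1)\,\mathrm dS=|\bm y|\,\mathrm dA,
\end{align}
where $\mathrm dS$ is the area element of $\mathbb S^{d-1}$.

\textit{The mixed discriminants.} Define $\mathcal L$ by \eqref{eq.L} with $d-1-r$ copies of $H_1$ and $r-1$ copies of $H_2$. For an operator $\bm Y$ on $\bm\theta^\perp$, let $\ell(\bm Y)$ be the mixed discriminant of $\bm Y$ with the corresponding copies of $\bm R_1$ and $\bm R_2$. Thus $\mathcal LF=\ell(D^2F)$.

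Multiplying all arguments of a mixed discriminant on the right by one matrix multiplies it by the determinant of that matrix, and simultaneous conjugation leaves it unchanged. Moreover, $\sigma_r$ is $\binom{d-1}{r}$ times the mixed discriminant of $r$ copies of $\bm W$ with identity matrices, and its derivative is given by $\bm T$. Hence \eqref{eq.R} implies
\begin{align}\label{eq.ell}
\ell(\bm Y)\,\mathrm dS=c_0|\bm y|\,\tr\big(\bm{QTQ}^{-1}\bm Y\bm R_1^{-1}\big)\,\mathrm dA,\qquad c_0=\Big(r\tbinom{d-1}{r}\Big)^{-1}.
\end{align}
Take $\bm Y=\bm R_2$. Since $H_2(\bm\theta)=\zeta/|\bm y|$ and $\tr(\bm{TW})=r\sigma_r$,
\begin{align}\label{eq.measure}
H_2\,\mathcal LH_2\,\mathrm dS=c_0\,r\zeta\sigma_r\,\mathrm dA.
\end{align}

Next let $\bm b\in\bm\theta^\perp$ be the gradient of $\chi$ on $\mathbb S^{d-1}$, and write $\bm b=\bm{Qw}$. By \eqref{eq.dy},
\[
\ip{\nabla\chi}{\bm v}=\ip{\bm b}{\mathrm d\bm\theta(\bm v)}=\ip{\bm{Sv}}{\bm w}/|\bm y|
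\]
for every tangent vector $\bm v$. So $\bm w=|\bm y|\bm S^{-1}\nabla\chi$. Since $\bm R_1^{-1}\bm b=\mathrm d\bm\theta(\bm w)$, the trace in \eqref{eq.ell} for $\bm Y=\bm{bb}^T$ equals
\[
\ip{\mathrm d\bm\theta(\bm w)}{\bm{QTw}}=\frac{\ip{\bm{Sw}}{\bm{Tw}}}{|\bm y|}=|\bm y|\,\ip{\bm{TS}^{-1}\nabla\chi}{\nabla\chi}.
\]
Consequently
\begin{align}\label{eq.energy}
H_2^2\,\ell(\bm{bb}^T)\,\mathrm dS=c_0\,\zeta^2\ip{\bm{TS}^{-1}\nabla\chi}{\nabla\chi}\,\mathrm dA.
\end{align}

\textit{Applying Alexandrov--Fenchel.} The product rule gives
\[
\mathcal L(\chi^2H_2)-2\chi\,\mathcal L(\chi H_2)+\chi^2\mathcal LH_2=2H_2\,\ell(\bm{bb}^T).
\]
Multiply by $H_2$, integrate, and use the symmetry of $\mathcal L$. With $F=\chi H_2$, this yields
\begin{align}\label{eq.ground}
\int F\,\mathcal LF\,\mathrm dS=\int\chi^2H_2\,\mathcal LH_2\,\mathrm dS-\int H_2^2\,\ell(\bm{bb}^T)\,\mathrm dS.
\end{align}
Adding a constant to $\chi$ changes neither side of \eqref{eq.poincare}, so assume $\E\chi=0$. Then $\int F\,\mathcal LH_2\,\mathrm dS=0$ and $\int H_2\,\mathcal LH_2\,\mathrm dS>0$ by \eqref{eq.measure}. Inequality \eqref{eq.af} with $H=H_2$ shows that \eqref{eq.ground} is nonpositive. By \eqref{eq.measure} and \eqref{eq.energy}, this is \eqref{eq.poincare}.
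\end{proof}

\end{document}
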